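# Strong Signals Raise the Sample Complexity of Group Forward–Backward Matching Pursuit in Gaussian Huber Regression with Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for Group Forward–Backward Orthogonal Matching Pursuit (Group-FoBa-OMP) assume restricted strong convexity along the whole path of the algorithm, whereas the group Lasso needs it only near the target. We show that this difference costs samples. Consider Huber regression with Huber parameter 1, a Gaussian design with $n$ rows and $m\ge n$ groups of fixed size, and a signal of norm $R$ on $k$ groups. An adversary who sees the data may change a fixed fraction $\eta$ of the responses. The following hold with high probability. (1) Suppose that there are $k\ge C\eta^{-2}$ true groups of equal norm, $R\le m$, $n\le m^c$, and $2k\log m\le n\le ck\log m\log R/\log\log R$. Then the adversary can prevent the algorithm from selecting any true group, for every stopping threshold of at least $3\sqrt{(\log m)/n}$. (2) For $\eta\le10^{-4}$ and a suitable threshold, $Ck^3\log m\log R$ samples give error below 1 against every adversary. For fixed large $k$, this determines the dependence on $R$ up to a factor $\log\log R$. (3) For $\eta\le10^{-4}$, $Ck\log m$ samples already give local restricted strong convexity and error below 1 for the group Lasso, whatever the value of $R$.

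**Keywords:** group orthogonal matching pursuit; forward–backward selection; Huber loss; local restricted strong convexity; lower bound

**MSC:** 62J07; 62F35; 94A12

## 1. Introduction

Group feature selection seeks a vector with few nonzero groups that makes a convex smooth loss small:
$$\min_\beta Q(\beta)\quad\text{s.t.}\quad\|\beta\|_{2,0}\le k.$$
Orthogonal Matching Pursuit (OMP) [1] and Group-OMP [2] repeatedly add the feature or group with the largest gradient and then refit. Zhang [3] introduced adaptive backward steps to undo early mistakes. His method was extended to general losses in [4,5] and to groups in [6].

Peng, Zheng and Huang [7] study the gradient-based group version, Group-FoBa-OMP, for general convex smooth functions. Their bounds involve restricted strong convexity constants (RSCCs), which satisfy
$$\frac{\rho_-}{2}\|\beta'-\beta\|^2\le Q(\beta')-Q(\beta)-\langle\nabla Q(\beta),\beta'-\beta\rangle\le\frac{\rho_+}{2}\|\beta'-\beta\|^2\tag{1}$$
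whenever $\beta'-\beta$ is sparse. They relate this assumption to the one used for penalized estimators in [8].

However, penalized estimators need curvature only near the target [8,9]. This matters for robust losses, which grow linearly far from it. On Gaussian designs, convex estimators based on the Huber or absolute loss tolerate adversarial responses with a sample size that does not depend on the signal strength [10,11]. Robust losses have also been built into greedy pursuit [12,13]. It is therefore natural to ask whether the guarantee of [7] extends to local curvature at the same sample size.

The closest lower bounds that we know do not decide this. The examples for OMP in [14], and the conditional hardness result in [15], use specially constructed designs that are ill conditioned. Rauhut [16] shows that greedy selection on a random matrix can make a wrong first choice, but backward steps are meant to repair such mistakes.

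In this paper, we answer the question negatively for the Huber loss on an i.i.d. Gaussian design. There are three contributions, under the restrictions listed in the abstract. (1) We construct outliers that confine the algorithm to false groups until $n$ reaches order $k\log m\log R/\log\log R$. Thus a stronger signal requires more data. (2) We prove an upper bound that is logarithmic in $R$, at the price of a factor $k^3$. The analyses in [5,6] need a sample size polynomial in $R$. (3) We show that the requirement $k\gtrsim\eta^{-2}$ in the lower bound is necessary up to a logarithmic factor.

## 2. Materials and Methods

### 2.1. Algorithm and Model

Algorithm 1 restates the method of [7]. Group-OMP is the same procedure without the inner loop.

> **Algorithm 1: Group-FoBa-OMP**
>
> **Input:** $\epsilon_G>0$. **Start:** $F=\emptyset$, $\beta=0$.
>
> While $\max_j\|\nabla_jQ(\beta)\|\ge\epsilon_G$:
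>
> 1. *Forward step.* Add to $F$ the group with the largest $\|\nabla_jQ(\beta)\|$. Record the gain $\delta_{|F|}=Q(\beta)-Q(\hat\beta(F))$, and set $\beta=\hat\beta(F)$.
> 2. *Backward steps.* While $\min_{j\in F}Q(\beta-E_j\beta)-Q(\beta)<\delta_{|F|}/2$, remove the minimizing group from $F$ and set $\beta=\hat\beta(F)$.
>
> **Output:** $\beta$.

Here $\nabla_j$ is the gradient in group $j$, and $E_j$ is the projection onto that group. The vector $\hat\beta(F)$ is the minimizer of $Q$ on the groups in $F$ that has the smallest norm. Ties go to the smallest index. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|h\|_{2,1}=\sum_j\|h_j\|$.

The design $X=[X_1,\dots,X_m]$ has i.i.d. $N(0,1)$ entries, $n\le m$ rows, and groups of a fixed size $g$. Its $i$-th row is $x_i$, and $x_{ij}$ is the part of that row in group $j$. The signal $\beta^*$ is deterministic, has norm $R$, and is supported on a set $S$ of $k$ groups. The noise $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$, with $0\le\sigma\le1$.

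An *$\eta$-corruption* is any vector $y$ that differs from $X\beta^*+\xi$ in at most $\eta n$ entries. It may depend on $X$, $\xi$ and $\beta^*$. The objective is
$$Q(\beta)=\frac1n\sum_{i=1}^n\ell(y_i-x_i^T\beta),\qquad \ell(u)=\begin{cases}u^2/2,&|u|\le1,\\|u|-1/2,&|u|>1.\end{cases}$$
The derivative $\psi=\ell'$ is nondecreasing, 1-Lipschitz and bounded by 1, and $\nabla Q(\beta)=-X^T\psi(y-X\beta)/n$.

We put $\lambda=\sqrt{(\log m)/n}$, the usual scale of the largest gradient among irrelevant groups. The abbreviation w.h.p. means with probability tending to 1 as $m\to\infty$. The quantities $g$ and $\eta$ are fixed, while $n$, $k$ and $R$ may vary with $m$.

We use Gaussian concentration and four standard facts. In the first two, $Z$ is a standard Gaussian matrix with $N$ rows, and $\mathcal B$ is a symmetric subset of the unit ball with Gaussian width $\mathrm w(\mathcal B)$.

- **(F1)** $\mathbb E\sup_{h\in\mathcal B}\|Zh\|\le\sqrt N+\mathrm w(\mathcal B)$ [17].
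- **(F2)** Let $\phi_i$ be i.i.d. 1-Lipschitz functions, independent of $Z$, with $\phi_i(0)=0$. The expected supremum over $\mathcal B$ of the deviation of $N^{-1}\sum_i\phi_i((Zh)_i)$ from its mean is at most $4\mathrm w(\mathcal B)/\sqrt N$ [17].
- **(F3)** Let a class of sets have shatter coefficient $\mathcal S$, and put $u=(\log\mathcal S(2n)+\log4m)/n$. With probability at least $1-2/m$, the empirical and true measures satisfy $P_n\le2P+4u$ and $P\le2P_n+4u$ on the whole class ([18], Theorem 5.1).
- **(F4)** A subset of $[-1,1]^n$ of pseudo-dimension at most $p$ has a Euclidean $t\sqrt n$-net of size at most $(C/t)^{Cp}$, for $0<t<1$ [19].

### 2.2. Theoretical Results

**Theorem 1.** *For every $g\ge1$ and $\eta\in(0,1)$ there is $c>0$ with the following property. Let $k\ge2\cdot10^6\eta^{-2}$ and $R\ge16$, and let every true group have norm $R/\sqrt k$. Assume that*
$$2k\log m\le n\le\min\Big\{m^c,\ c\,k\log m\,\frac{\log R}{\log\log R}\Big\}.\tag{2}$$
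*Then w.h.p. there is an $\eta$-corruption such that, for every $\epsilon_G\ge3\lambda$:*

*(a) none of the first $m^2$ forward steps of Group-FoBa-OMP selects a true group;*

*(b) if $R\le m$, Group-FoBa-OMP stops without ever selecting a true group, so its error is at least $R$;*

*(c) Group-OMP stops without ever selecting a true group, with no upper restriction on $R$.*

**Theorem 2.** *There is $C=C(g)$ with the following property. Let $\eta\le10^{-4}$, $R\ge2$ and $\epsilon_G=1/(10\sqrt k)$. Assume that either*

*(a) $n\ge Ck^3\log m\log R$, or*

*(b) $n\ge Ck^2\log m$ and $\eta^2k\log(2k)\le1/C$.*

*Then w.h.p., for every $\eta$-corruption, the output of Group-FoBa-OMP satisfies $\|\beta-\beta^*\|<1$. In particular, it contains every true group of norm at least 1.*

Both proofs use the following bookkeeping, which goes back to [3]. At any moment and for $t\le|F|$, let $\beta^{[t]}$ be the iterate at the start of the forward step that recorded the current $\delta_t$. Thus $\beta^{[1]}=0$.

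**Lemma 1.** *We have $Q(\beta^{[t+1]})\le Q(\beta^{[t]})-\delta_t$ for $t<|F|$. If $\|X_j\|^2\le2n$ for all $j$, then every gain is at least $\epsilon_G^2/4$, and there are at most $8Q(0)/\epsilon_G^2$ forward steps.*

**Proof.** We prove the first claim by induction, together with $Q(\beta)\le Q(\beta^{[t]})-\delta_t$ for $t=|F|$. A forward step preserves both statements. After a backward step from level $t$, the objective is below $Q(\beta^{[t]})-\delta_t/2$. This is impossible for $t=1$, and for $t>1$ it is below $Q(\beta^{[t-1]})-\delta_{t-1}$.

If $\|X_j\|^2\le2n$, then $Q$ is 2-smooth in each group, which gives the bound on the gains. The nonnegative quantity $Q(\beta)+\frac12\sum_{t\le|F|}\delta_t$ starts at $Q(0)$. A forward step lowers it by half the gain, and a backward step does not raise it. □

#### 2.2.1. The Lower Bound

We use $T$ false groups, called decoys, whose first columns sum to nearly a multiple of $X\beta^*$. The outliers follow a linear model on the decoys, with geometrically increasing coefficients. While many decoys are unselected, the outliers give one of them a large gradient. When few remain, the linear relation forces one of their gradients to dominate the signal. The range of the geometric sequence is what requires $R$ to be large.

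**Parameters.** Put $K=n/(k\log m)\ge2$ and
$$a=\Big(\frac{\eta}{320}\Big)^2k,\qquad\omega=\frac{\eta\sqrt a}{32},\qquad\nu=\frac1{10\sqrt K},\qquad T=\lceil AkK\log K\rceil.$$
Then $a\ge12$. We first choose $A=A(\eta)$ large, and then $c$ small. In particular, $2\omega^2\le T$. Condition (2) gives
$$T/n\le2Ac,\qquad K\log K\le c\log R,\qquad R\ge e^{2/c}.\tag{3}$$
Hence $Tg/n$ and $1/R$ can be made smaller than any prescribed constant, and $T\le m^{1/5}$.

**A planted design.** Draw $X_S$ and $\xi$ as in the model, and let $z=X_S\beta_S^*/R\sim N(0,I_n)$. Choose a uniformly random set $D$ of $T$ groups outside $S$, and label them $1,\dots,T$.

Let $\mathbf e\in\mathbb R^{Tg}$ indicate the first coordinate of each decoy, and let $\Pi=I-\mathbf e\mathbf e^T/T$. With independent standard Gaussian $z'\in\mathbb R^n$ and $Z\in\mathbb R^{n\times Tg}$, set
$$q=\omega(z+\nu z'),\qquad X_D=\frac1Tq\,\mathbf e^T+Z\Pi.\tag{4}$$
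Thus $X_D\mathbf e=q$. All remaining groups are independent and standard Gaussian.

**The corruption.** Let $b\in\mathbb R^{Tg}$ vanish except in the first coordinate of each decoy $j$, where it equals
$$b_j=\frac2{\sqrt a}\,\theta^{j-1},\qquad\theta=1+\frac{12}a.$$
By (3), $\|b\|^2\le e^{24T/a}\le R$ when $c$ is small. Let $O$ consist of the first $\lfloor\eta n\rfloor$ rows. Put $y_i=(X_Db)_i$ for $i\in O$, and $y_i=Rz_i+\xi_i$ otherwise.

Firstly, Lemma 2 shows that such decoys are already present in an ordinary Gaussian design. Approximating a given vector by a sum of selected Gaussian columns is the principle of sparse regression codes [20]. The proof is the standard second-moment calculation for a hidden support, as in [21].

**Lemma 2.** *The planted law of $(X,\xi)$ is within $o(1)$ of the original law in total variation.*

**Proof.** Condition on $(X_S,\xi)$ with $\|z\|\le1.1\sqrt n$, which holds w.h.p. Only the first columns of the decoys are nonstandard. Their rows are independent and Gaussian, with mean $\omega z_i\mathbf1/T$ and covariance $I-(1-v)\mathbf1\mathbf1^T/T$, where $v=\omega^2\nu^2/T<1$.

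Take a subset $J$ of $j$ decoys. The sum of their first columns, divided by $\sqrt j$, has law $N(\mu,\tau I_n)$, where
$$\mu=\frac{\omega\sqrt j}{T}z,\qquad\tau=1-\frac{(1-v)j}{T}.$$
The orthogonal combinations are independent and standard. We have $\|\mu\|^2\le jn/T$, and $\tau\ge v^{j/T}$ by concavity of the logarithm.

Let $L_J$ be the likelihood ratio of these columns with respect to the standard Gaussian law, and let $\mathbb E_0$ denote expectation under that law. Then
$$\mathbb E_0L_J^2=[\tau(2-\tau)]^{-n/2}e^{\|\mu\|^2/(2-\tau)}\le\exp\Big(\frac{jn}{T}\Big(1+\frac12\log\frac1v\Big)\Big)\le m^{j/2}.$$
The last inequality holds for large $A$, uniformly in $K\ge2$, because $n/T\le\log m/(A\log K)$ and $1/v\le C_\eta AK^3$.

The likelihood ratio $L$ of the whole design is the average of $L_D$ over $D$. For independent choices $D$ and $D'$, we have $\mathbb E_0L_DL_{D'}=\mathbb E_0L_{D\cap D'}^2$ and $\Pr(|D\cap D'|=j)\le(T^2/(m-k))^j$. Therefore,
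$$\mathbb E_0L^2-1\le\sum_{j\ge1}\Big(\frac{\sqrt m\,T^2}{m-k}\Big)^j=o(1).\qquad\square$$

Secondly, Lemma 3 collects the probabilistic estimates that we need.

**Lemma 3.** *Put $w^b=\psi(y-X_Db)$. In the planted model, w.h.p. $\|z\|,\|z'\|\le1.1\sqrt n$, and*
$$\frac1n\sum_{i\in O}|(Zh)_i|\ge\frac{3\eta}4\|h\|\ \text{ for all }h\in\mathbb R^{Tg},\qquad\frac1n\|Z^Tw^b\|\le\frac\eta8.\tag{5}$$

**Proof.** The norm bounds follow from concentration. By (F2) and concentration, w.h.p. every unit vector $h$ satisfies
$$\frac1{|O|}\sum_{i\in O}|(Zh)_i|\ge\sqrt{2/\pi}-4\sqrt{Tg/|O|}-o(1).$$
With (3), this gives the first part of (5).

The vector $w^b$ vanishes on $O$. Let $w^0$ vanish on $O$ and equal $\psi(Rz+\xi)$ elsewhere. Since $w^0$ is independent of $Z$, w.h.p. $\|Z^Tw^0\|/n\le\sqrt{Tg/n}+o(1)$.

The entries $w_i^b$ and $w_i^0$ can differ only if $|Rz_i+\xi_i|\le1+|(X_Db)_i|$. Because $2\omega^2\le T$, the centered variable $(X_Db)_i$ has variance at most $\|b\|^2\le R$. The probability of a difference is thus at most
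$$\Pr(|Rz_i+\xi_i|\le1+R^{3/4})+\Pr(|(X_Db)_i|>R^{3/4})\le3R^{-1/4}.$$
The rows are independent, and $\|Z\|\le2\sqrt n$ w.h.p. Hence $\|Z^T(w^b-w^0)\|/n\le4(3R^{-1/4}+o(1))^{1/2}$ w.h.p. Now (3) gives the second part of (5). □

Thirdly, Lemma 4 shows that the decoys dominate the signal after every possible refit on them. It is a nonlinear counterpart of the exact recovery condition of [1], satisfied here by a false support.

**Lemma 4.** *Assume the conclusions of Lemma 3. For any $F\subseteq D$, put $\beta=\hat\beta(F)$, $w=\psi(y-X\beta)$ and $\Gamma=\max_{j\in D}\|\nabla_jQ(\beta)\|$. Then*
$$\frac{|\langle w,z\rangle|}{n\sqrt k}\le\frac\Gamma{10}+0.11\lambda.\tag{6}$$

**Proof.** Let $M=D\setminus F$. The gradient vanishes on $F$, and $\|w\|\le\sqrt n$.

*Case 1: $|M|<a$.* Since $X_D\mathbf e=q$, we have $|\langle w,q\rangle|/n\le a\Gamma$. Therefore,
$$|\langle w,z\rangle|/n\le a\Gamma/\omega+1.1\nu.$$
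This is (6), because $a/\omega=\sqrt k/10$ and $\nu=\lambda\sqrt k/10$.

*Case 2: $|M|\ge a$.* Since $\sum_{i<j}b_i\le b_j/(\theta-1)$, expanding the square gives
$$\|b_M\|_1^2\le\frac{\theta+1}{\theta-1}\|b_M\|^2\le\frac a4\|b_M\|^2.\tag{7}$$
Put $h=b-\beta_D$ and $\bar h=\mathbf e^Th/T$, so that $X_Dh=\bar hq+Z\Pi h$. In each group $j\in M$, the first coordinate of $\Pi h$ is $b_j-\bar h$. By (7),
$$\|\Pi h\|^2\ge\|b_M\|^2-\sqrt a\,|\bar h|\,\|b_M\|+a\bar h^2.$$
Also $\|b_M\|\ge\sqrt a\,b_1=2$. Consequently,
$$\|\Pi h\|\ge\tfrac12\max\{\|b_M\|,\sqrt a\,|\bar h|\}\ge1.\tag{8}$$

For $i\in O$, the residual is $(X_Dh)_i$, and $u\psi(u)\ge|u|-1/4$ for all $u$. For $i\notin O$, monotonicity of $\psi$ gives $w_i(X_Dh)_i\ge w_i^b(X_Dh)_i$. Using (5), $\|q\|_1\le2\omega n$ and then (8), we obtain
$$\frac1n\langle w,X_Dh\rangle\ge\frac{5\eta}8\|\Pi h\|-2\omega|\bar h|-\frac\eta4\ge\frac\eta4\|\Pi h\|\ge\frac\eta8\|b_M\|.$$
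The left side is at most $\Gamma\|b_M\|_1$, since the gradient vanishes on $F$. By (7),
$$\Gamma\ge\frac{\eta}{4\sqrt a}=\frac{80}{\sqrt k}.$$
The left side of (6) is at most $1.1/\sqrt k$, so (6) follows. □

**Proof of Theorem 1.** By Lemma 2, the original and planted data can be coupled to agree w.h.p. It suffices to work in the planted model.

Run Algorithm 1 on the groups in $D$ alone, with threshold $3\lambda$, and call this the restricted run. Given $D$, it is a function of $(z,z',\xi,Z)$. For $j\notin D$, write
$$X_j=z(\beta_j^*)^T/R+X_j^\perp.$$
The matrices $X_j^\perp$ are independent of the restricted run. Each has independent centered Gaussian rows with covariance at most $I_g$.

For an iterate $\beta$ of the restricted run and $w=\psi(y-X\beta)$, concentration gives
$$\Pr\Big(\|(X_j^\perp)^Tw\|>\sqrt n\,\big(\sqrt g+2.48\sqrt{\log m}\big)\Big)\le m^{-3.07}.$$
Take a union bound over all $j\notin D$ and the first $m^2$ iterates at which the stopping rule is tested. W.h.p., $\|(X_j^\perp)^Tw\|/n\le2.5\lambda$ at all of them. Lemma 4 then gives, at these iterates and for every $\epsilon_G\ge3\lambda$,
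$$\max_{j\notin D}\|\nabla_jQ(\beta)\|\le\frac\Gamma{10}+2.61\lambda<\max\{\Gamma,\epsilon_G\}.\tag{9}$$

We now follow the full run by induction. If $\Gamma<\epsilon_G$, it stops, by (9). If $\Gamma\ge\epsilon_G$, it selects the same decoy as the restricted run and then makes the same backward steps. This proves (a).

W.h.p., $\max_j\|X_j\|^2\le2n$ and $Q(0)\le\|y\|_1/n\le2R$. If $R\le m$, Lemma 1 bounds the number of forward steps by $16Rn/(9\log m)<m^2$. This proves (b).

The same argument applies to the restricted run of Group-OMP, which takes at most $T$ steps. This proves (c). □

#### 2.2.2. The Upper Bound

A large gradient can produce a small gain only if many residuals are small. On a Gaussian design, distant iterates cannot share many small residuals. Together, these facts limit the number of recorded gains of each order of magnitude.

Let $\mathcal B_s=\{h:\|h\|\le1,\ \|h\|_{2,1}\le\sqrt s\}$, and let $P_n$ be the empirical measure of the pairs $(x_i,\xi_i)$. Constants in this subsection depend only on $g$.

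**Lemma 5.** *Let $\eta\le10^{-4}$ and $n\ge C_0s\log m$, and put $\zeta=C_0s(\log m)/n$. If $C_0$ is large enough, then w.h.p.:*

*(i) $\|Xh\|^2\le2n$ for all $h\in\mathcal B_s$;*

*(ii) $Q(\beta^*+h)-Q(\beta^*)\ge\|h\|^2/4-1/20$ for all $h\in\mathcal B_s$ and all $\eta$-corruptions;*

*(iii) $P_n\le2P+\zeta$ and $P\le2P_n+\zeta$ on every intersection of at most seven half-spaces in $(x,\xi)$ that together involve at most $s$ groups.*

**Proof.** The Gaussian width of $\mathcal B_s$ is at most $\sqrt s(\sqrt g+\sqrt{2\log m})$. Part (i) follows from (F1) and concentration.

For (ii), first take uncorrupted responses. The increment is
$$\Delta(h)=\frac1n\sum_i[\ell(\xi_i-x_i^Th)-\ell(\xi_i)].$$
For $G\sim N(0,1)$ and $0<v\le2$, we have $\frac{d}{dv}\mathbb E\ell(\sqrt vG)=\frac12\Pr(\sqrt v|G|\le1)\ge\frac14$. Hence $\mathbb E\Delta(h)\ge\|h\|^2/4$ on $\mathcal B_s$.

The supremum of $|\Delta-\mathbb E\Delta|$ over $\mathcal B_s$ is a $3/\sqrt n$-Lipschitz function of the underlying standard Gaussians. By (F2), it is at most $0.01$ w.h.p. Corrupting a set $O$ of rows changes the increment by at most $\frac2n\sum_{i\in O}|x_i^Th|\le2\sqrt{2\eta}<0.03$, by (i).

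For (iii), Sauer's lemma gives $\mathcal S(2n)\le m^s(2n+1)^{7(sg+2)}$. Apply (F3) and use $n\le m$. □

Write $\epsilon=\epsilon_G=1/(10\sqrt k)$. Choose $\Lambda=C_1\sqrt{\log(2k)}\ge1$ such that $\mathbb E\|x_{ij}\|\mathbf1\{\|x_{ij}\|>\Lambda\}\le\epsilon/16$. These variables are sub-Gaussian. Thus, for $n\ge Ck\log m$, w.h.p.
$$\max_j\frac1n\sum_i\|x_{ij}\|\mathbf1\{\|x_{ij}\|>\Lambda\}\le\frac\epsilon8.\tag{10}$$

**Lemma 6.** *Assume (10) and the conclusions of Lemma 5, with $\zeta\le\epsilon^2/(128\Lambda^2)$. At any moment with $|F|\le s/2$, and for every $\delta>0$, at most $C_2k^{3/2}\log^{5/2}(2k)$ of the gains $\delta_1,\dots,\delta_{|F|}$ lie in $[\delta,2\delta)$.*

**Proof.** Suppose $\delta_t\in[\delta,2\delta)$. Let $v$ be the unit vector along the negative gradient at $\beta^{[t]}$ in the selected group. Put $u=Xv$, $r=y-X\beta^{[t]}$ and $\gamma=4\delta/\epsilon$. For every $i$,
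$$\ell(r_i-\gamma u_i)-\ell(r_i)+\gamma u_i\psi(r_i)\le\gamma|u_i|\min\{2,\gamma|u_i|\}\,\mathbf1\{|r_i|\le1+\gamma|u_i|\}.$$
The step $\gamma v$ lowers $Q$ by less than $2\delta$, while its linear term predicts a decrease of at least $4\delta$. Hence the average of the left side is at least $2\delta=\gamma\epsilon/2$.

By (10), rows with $|u_i|>\Lambda$ contribute at most $\gamma\epsilon/4$ to the average of the right side. With $W=1+\gamma\Lambda$, it follows that the set $I_t=\{i:|r_i|\le W\}$ satisfies
$$\frac{|I_t|}n\ge p:=\frac{\epsilon}{4\Lambda\min\{2,\gamma\Lambda\}}\ge\frac\epsilon{8\Lambda}.\tag{11}$$

Let $t_1<\dots<t_N$ be the indices with gains in $[\delta,2\delta)$. By Lemma 5(i), $Q$ is 2-Lipschitz along vectors with at most $s$ groups. Lemma 1 therefore gives $\|\beta^{[t_i]}-\beta^{[t_j]}\|\ge|i-j|\delta/2$. Every row in $I_{t_i}\cap I_{t_j}$ lies in the slab $|x^T(\beta^{[t_i]}-\beta^{[t_j]})|\le2W$. By Lemma 5(iii),
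$$\frac{|I_{t_i}\cap I_{t_j}|}n\le\frac{8W}{|i-j|\delta}+\zeta\qquad(i\ne j).$$
Applying Cauchy–Schwarz to the sum of the indicators of these sets, we obtain
$$N^2p^2\le N+\frac{16W}{\delta}N(1+\log N)+N^2\zeta.$$
Here $\zeta\le p^2/2$, and
$$\frac W{\delta p^2}=\frac{64\Lambda^3}{\epsilon^3}\cdot\frac{(1+\gamma\Lambda)\min\{2,\gamma\Lambda\}^2}{\gamma\Lambda}\le\frac{384\Lambda^3}{\epsilon^3}.$$
Thus $N\le C(\Lambda/\epsilon)^3(1+\log N)$, which implies the claim. □

**Proof of Theorem 2.** Suppose that the conclusions of Lemma 5 hold at order $s$. If $h$ has at most $s$ groups and $\|h\|\ge1$, then part (ii) and convexity give
$$Q(\beta^*+h)-Q(\beta^*)\ge\|h\|/5.\tag{12}$$
The algorithm terminates by Lemma 1. At its output, the gradient vanishes on $F$ and is below $\epsilon$ in every group. Hence $h=\beta-\beta^*$ satisfies
$$Q(\beta)-Q(\beta^*)\le\langle\nabla Q(\beta),h\rangle\le\epsilon\sqrt k\,\|h\|=\|h\|/10.$$
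Therefore $\|h\|<1$, provided that $|F|+k\le s$. It remains to bound $|F|$.

*(a)* Take $H=\lceil C_3k^{7/4}\log R\rceil\ge k$ and $s=2H$. For large $C$, the hypotheses of Lemmas 5 and 6 hold w.h.p. Suppose that $|F|$ reaches $H$.

By (12) and the Lipschitz bound, $Q\ge Q(\beta^*)-2$ on vectors with at most $H$ groups. Also, $Q(\beta^{[t]})\le Q(0)\le Q(\beta^*)+2R$. All recorded gains thus lie in $[\epsilon^2/4,3R]$. This interval is covered by $O(\log(kR))$ dyadic intervals, so Lemma 6 gives
$$H\le C_4k^{3/2}\log^{5/2}(2k)\log(kR).$$
The constant $C_4$ does not depend on $C_3$. For large $C_3$, this is a contradiction.

*(b)* Take $s=2k$. The set $\{\psi(\xi-X_Sh):h\in\mathbb R^{kg}\}$ has pseudo-dimension at most $kg$, because $\psi$ is monotone. By (F4), it has an $\epsilon\sqrt n/8$-net with logarithmic size $O(k\log(2k))$. The net depends only on $(X_S,\xi)$.

By concentration and a union bound, w.h.p. $\|X_j^Tw\|/n\le\epsilon/8$ for all $j\notin S$ and all $w$ in the net. Passing from the net to the whole set adds at most $\sqrt2\epsilon/8$. By (10), a corruption adds at most $2\eta\Lambda+\epsilon/4\le\epsilon/2$.

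Thus every false group has gradient below $\epsilon$ at every vector supported on $S$. No false group is ever selected, and $|F|\le k$. □

### 2.3. The Role of Local Curvature

#### 2.3.1. Comparison with the Group Lasso

The next proposition shows that the data in Theorem 1 are well behaved near the target once $\eta$ is small and $n\ge Ck\log m$. Statements of this kind are known [9,10,11]. We include a proof so that the comparison takes place in one model.

**Proposition 1.** *Let $\eta\le10^{-4}$, $s\ge9k$ and $n\ge C(g)s\log m$. W.h.p., for every $\eta$-corruption:*

*(i) inequality (1) holds with $\rho_-=10^{-6}$ and $\rho_+=2$ whenever $\beta-\beta^*$ and $\beta'-\beta^*$ have norm at most 1 and together involve at most $s$ groups;*

*(ii) every minimizer of $Q(\beta)+\|\beta\|_{2,1}/(10\sqrt k)$ satisfies $\|\beta-\beta^*\|<1$.*

**Proof.** (i) The upper bound follows from Lemma 5(i). Put $h=\beta-\beta^*$ and $h'=\beta'-\beta^*$, and consider the event
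$$|\xi_i|,\ |x_i^Th|,\ |x_i^Th'|\le\tfrac12,\qquad x_i^T(h'-h)\ge\tfrac1{60}\|h'-h\|.$$
Projecting $x_i$ onto a plane containing $h$ and $h'$ shows that its probability is at least $0.38\cdot\frac12(1-e^{-1/8}-\frac1{60})>0.019$. By Lemma 5(iii), it holds on at least $0.008n$ uncorrupted rows.

On each of these rows both residuals lie in $[-1,1]$, so the row contributes at least $\|h'-h\|^2/(7200n)$ to the middle term of (1). All other rows contribute nonnegative amounts.

(ii) For $\|h\|\le1$,
$$\|\beta^*+h\|_{2,1}-\|\beta^*\|_{2,1}\ge\max\{-\sqrt k,\ \|h\|_{2,1}-2\sqrt k\}.$$
On the boundary of $\mathcal B_{9k}$, either $\|h\|=1$ or $\|h\|_{2,1}=3\sqrt k$. By Lemma 5(ii), the penalized objective exceeds its value at $\beta^*$ by at least $\frac14-\frac1{20}-\frac1{10}$ in the first case, and by at least $\frac1{10}-\frac1{20}$ in the second. Convexity places every minimizer in the interior. □

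#### 2.3.2. Comparison with Bounds Based on RSCCs

For the Huber loss, (1) cannot hold globally with $\rho_->0$, so the theorem of [7] does not apply as stated. One can instead impose (1) on a bounded region, as in [5,6]. Suppose that this region contains $0$ and a neighborhood of $\beta^*$. Then the Lipschitz bound forces $\rho_-=O(1/R)$, while $\rho_+$ is bounded below by Proposition 1.

The condition number $\kappa$ is therefore at least of order $R$. The analyses in [5,6] require RSCCs at a sparsity level of order $\kappa^3k$, and hence $n\gtrsim R^3k$. Even a level linear in $\kappa$, which is known for OMP up to a logarithm [22], would require $n\gtrsim Rk$. Theorem 2 replaces this polynomial dependence by $\log R$, and Theorem 1 shows that the dependence cannot be removed.

## 3. Results

This section specializes the theorems to three regimes. The statements are asymptotic, the constants are not optimized, and no numerical experiments are reported. Throughout, $\eta\le10^{-4}$, $k\ge2\cdot10^6\eta^{-2}$, the true groups have equal norms, and $2k\log m\le n\le m$.

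We say that an algorithm *fails* if w.h.p. some corruption makes it miss every true group for all $\epsilon_G\ge3\lambda$. It *succeeds* if, with the tuning of Theorem 2 or Proposition 1, its error is w.h.p. below 1 for every corruption.

### 3.1. Fixed Sparsity

Fix $k$ and let $16\le R\le m$. For constants $c'$ and $C'$ depending on $k$, $g$ and $\eta$, Group-FoBa-OMP
$$\text{fails if }\ n\le c'\log m\,\frac{\log R}{\log\log R},\qquad\text{and succeeds if }\ n\ge C'\log m\log R.$$
The restriction $n\le m^c$ is automatic in the first range. The group Lasso succeeds with $C'\log m$ samples.

### 3.2. Polynomial Signal Strength

Let $R=m$ and $k\le m^{c/2}$. Group-FoBa-OMP fails for $n\le ck\log^2m/\log\log m$, while the group Lasso succeeds for $n\ge Ck\log m$. The sample sizes differ by a factor of order $\log m/\log\log m$.

### 3.3. Unbounded Signal Strength

For every $n\le m^c$, condition (2) holds once $R$ is large enough. Group-OMP then fails, even if $k$ is constant and $n$ is a power of $m$. On the same data, for each $\epsilon_G\ge3\lambda$, Group-FoBa-OMP either misses every true group or takes more than $m^2$ forward steps.

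## 4. Discussion

Local restricted strong convexity does not give Group-FoBa-OMP the sample complexity that it gives the group Lasso. In Gaussian Huber regression with adversarial responses, under the conditions of Theorem 1, the algorithm pays an extra factor of at least order $\log R/\log\log R$. Changing the backward rule does not help within the first $m^2$ forward steps. Lemma 4 covers every subset of the decoys, so the proof of Theorem 1(a) applies to any deletion rule that uses only $y$ and the columns selected so far.

Two gaps remain between the bounds: a factor $\log\log R$, and the dependence on $k$, which is linear in Theorem 1 and cubic in Theorem 2. The lower bound also concerns gradient-based selection with a fixed Huber parameter and fixed group size. It does not cover thresholds below $3\lambda$, selection by decrease of the objective, or methods that re-estimate the residual scale at each step.
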